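\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}

\begin{document}

\title{A Short Proof of Wilks' Theorem for the Sen and Sen--Shorrocks--Thon Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sen and Sen--Shorrocks--Thon (SST) indices are standard measures of poverty. Sreelakshmi, Suresh and Kattumannil (2026) constructed jackknife empirical likelihood (JEL) confidence intervals for them. These intervals rest on a Wilks theorem, which says that the log likelihood ratio has a $\chi^2_1$ limit.

We give a short, self-contained proof of this theorem under its original hypotheses. One explicit choice of weights bounds the log likelihood ratio from above, and the arithmetic--geometric mean inequality bounds it from below. The two bounds agree asymptotically, so neither a Lagrange multiplier nor a convex hull argument is needed. The only limit theorems used are Slutsky's theorem and the law of large numbers and central limit theorem for independent variables.

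The argument also covers the empirical likelihood (EL) statistics of the same authors. Their limit is $\chi^2_1$ when the true distribution function is used. When the empirical one is substituted, the limit is a multiple of $\chi^2_1$, and an example shows that the multiple need not be one.
\end{abstract}

\noindent\textbf{Keywords:} Empirical likelihood; Jackknife; Sen index; SST index; Wilks' theorem.

\section{Introduction}

The index of Sen (1976) and its modification by Thon (1979) and Shorrocks (1995) weight each shortfall from the poverty line by the rank of the person who suffers it. Because of the ranks, their estimators are not averages of independent terms. Normal approximations were developed by Bishop et al.\ (1997), Xu (1998) and Davidson (2009). Sreelakshmi, Suresh and Kattumannil (2026), henceforth SSK, expressed both indices through U-statistics of degree two and applied the jackknife empirical likelihood of Jing et al.\ (2009). Their main result, which justifies the intervals in their data analysis, is the Wilks theorem for JEL: Theorem 5 of SSK for the Sen index, with Theorem 8 as its SST counterpart.

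The usual proof of such a theorem goes back to Owen (1988, 1990). One shows that zero lies inside the convex hull of the estimating values and represents the optimal weights by a Lagrange multiplier. One then bounds the multiplier, solves its equation approximately, and inserts the solution into an expansion of the likelihood. Jing et al.\ (2009) follow this route. So do SSK, who take the bound on the multiplier, the bound on the pseudo-values and the limit of their mean square as known.

Several authors have streamlined parts of the argument. Hjort et al.\ (2009) assume the convex hull condition and compare the maximum of the dual problem with that of a quadratic. Peng and Schick (2013, Section 5) turn Owen's proof into a deterministic inequality, which they derive through the same five steps. Peng and Tan (2018) simplify the probabilistic part for JEL by approximating the pseudo-values with independent variables.

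The present paper replaces all five steps by a direct verification, Lemma \ref{lem:bound}. Let $a$ be the projection of $(1,\ldots,1)$ on the vector of estimating values. Weights proportional to $1-a_k$ satisfy the constraint, which gives an upper bound on the log likelihood ratio. The numbers $1+a_k$ have mean one under all admissible weights, which gives a lower bound. A single inequality for the logarithm evaluates both bounds, and the optimal weights never appear. What remains is one second-moment calculation.

The ingredients have precedents. The explicit weights are those of Euclidean likelihood (Owen, 1991), and the lower bound is weak duality for the dual problem used by Hjort et al.\ (2009). Duchi et al.\ (2021) also compare likelihood-type divergences with quadratic ones. The second-moment calculation uses the decomposition of Hoeffding (1948) in the manner of Peng and Tan (2018); see also Arvesen (1969). Lemma \ref{lem:limit} and the estimates in its proof are in Peng and Schick (2013, Section 6). Our contribution is the pairing of the two explicit bounds, and the resulting complete proof, which invokes none of these results.

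Sections 2 and 3 state the results for the Sen and SST indices; the main one is Theorem \ref{thm:senjel}. Section 4 gives an example showing that the plug-in EL statistics need a scale factor, and Section 5 concludes. The proofs are in the Appendix, beginning with that of the main theorem.

\section{Inference for the Sen index}

Let $X,X_1,\ldots,X_n$, $n\ge3$, be independent non-negative incomes with distribution function $F$, and let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$. Fix a poverty line $z>0$ with $F(z)>0$. The Sen index is
\[
S=\frac{2}{zF(z)}\int_{[0,z]}(z-x)\{F(z)-F(x)\}\,dF(x).
\]
For a symmetric kernel $h$, write $U_n(h)=\binom n2^{-1}\sum_{i<j}h(X_i,X_j)$. For $v=(v_1,\ldots,v_n)\in\mathbb R^n$, call $(p_1,\ldots,p_n)$ \emph{admissible} if all $p_k>0$, $\sum p_k=1$ and $\sum p_kv_k=0$. The empirical log likelihood ratio of $v$ is
\begin{equation}\label{eq:ell}
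\ell(v)=-2\log\sup\Big\{\prod_{k=1}^n(np_k):\ p\text{ admissible}\Big\},
\end{equation}
with $\ell(v)=\infty$ if no $p$ is admissible. All the likelihood statistics below have this form.

\subsection{The U-statistic estimator}

SSK use the kernels
\begin{align*}
\psi_1(x,y)&=\tfrac12\{(z-x)I(x<y\le z)+(z-y)I(y<x\le z)\},\\
\psi_2(x,y)&=\tfrac12\{I(x\le z)+I(y\le z)\},\\
\psi(x,y;s)&=2\psi_1(x,y)-zs\,\psi_2(x,y).
\end{align*}
We abbreviate $\psi(\cdot,\cdot\,;S)$ to $\psi$. This kernel is bounded, since incomes are non-negative. The integral defining $S$ is $E\psi_1(X_1,X_2)$, so $E\psi(X_1,X_2)=0$. Put
\[
g(x)=E\psi(x,X),\qquad \sigma_g^2=Var(g(X)).
\]
The estimator of SSK is $\widehat S=2U_n(\psi_1)/\{zU_n(\psi_2)\}$, defined when $F_n(z)>0$. It satisfies $\widehat S-S=U_n(\psi)/\{zF_n(z)\}$. Hence \eqref{eq:clt} in the Appendix and Slutsky's theorem give
\begin{equation}\label{eq:sennormal}
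\sqrt n(\widehat S-S)\dto N\Big(0,\frac{4\sigma_g^2}{z^2F^2(z)}\Big).
\end{equation}

\subsection{EL based inference for the Sen index}

Define
\[
K_k=\big[2(z-X_k)\{F(z)-F(X_k)\}-zS\big]I(X_k\le z),\qquad k=1,\ldots,n,
\]
and let $\widehat K_k$ be the same expression with $F_n$ in place of $F$. SSK denote both $\ell(K)$ and $\ell(\widehat K)$ by $-2\log L(S)$, and their Theorem 4 asserts a $\chi_1^2$ limit. Their proof treats $\ell(K)$, while their interval is computed from $\ell(\widehat K)$. The two statistics behave differently.

\begin{theorem}\label{thm:senel}
Suppose that $EK_1^2>0$. Then, as $n\to\infty$,
\[
\ell(K)\dto\chi_1^2\qquad\text{and}\qquad
\ell(\widehat K)\dto\frac{4\sigma_g^2}{EK_1^2}\,\chi_1^2 .
\]
\end{theorem}

The hypothesis holds whenever $F$ is continuous. In that case $S>0$, and $K_1$ falls in every neighbourhood of $-zS$ with positive probability because $F(X_1)$ is uniform. Scale factors of this kind are familiar for plug-in EL; see Hjort et al.\ (2009) and, for the Gini index, Qin et al.\ (2010). The jackknife removes the factor, as we see next.

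\subsection{JEL based inference for the Sen index}

Let $U_{n-1,k}(h)$ be the U-statistic computed without $X_k$. The pseudo-values of a kernel $h$ are
\[
V_k(h)=nU_n(h)-(n-1)U_{n-1,k}(h),\qquad k=1,\ldots,n,
\]
and the JEL statistic at a candidate value $s$ is
\[
J(s)=\ell\big(V(\psi(\cdot,\cdot\,;s))\big).
\]
The display defining the kernel in SSK has $\widehat S$ in place of $s$, which would make the statistic zero. We use the candidate value, as their theorem and their interval do. The main theorem is the following.

\begin{theorem}[SSK, Theorem 5]\label{thm:senjel}
Suppose that $\sigma_g^2>0$. Then $J(S)\dto\chi_1^2$ as $n\to\infty$.
\end{theorem}

Consequently $\{s:J(s)\le\chi^2_{1,1-\alpha}\}$ covers $S$ with probability tending to $1-\alpha$, where $\chi^2_{1,1-\alpha}$ is the $(1-\alpha)$ quantile of $\chi_1^2$. The moment condition listed by SSK holds automatically, and $F$ need not be continuous.

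\section{Inference for the SST index}

In this section $F$ is continuous, as the kernel representation of SSK requires. With $u_+=\max(u,0)$, the SST index is
\[
S_h=\frac2z\int(z-x)_+\{1-F(x)\}\,dF(x).
\]

\subsection{The U-statistic estimator}

The bounded kernel $\psi_3(x,y)=(1-\min(x,y)/z)_+$ has mean $S_h$, and SSK estimate $S_h$ by $\widehat S_h=U_n(\psi_3)$. Put $g_2(x)=E\psi_3(x,X)$ and $\sigma_{g_2}^2=Var(g_2(X))$. For the kernel $\psi_3-S_h$, equation \eqref{eq:clt} reads
\begin{equation}\label{eq:sstnormal}
\sqrt n(\widehat S_h-S_h)\dto N(0,4\sigma_{g_2}^2).
\end{equation}

\subsection{EL based inference for the SST index}

Let $M_k=2(z-X_k)_+\{1-F(X_k)\}-zS_h$, and let $\widehat M_k$ be the same expression with $F_n$ in place of $F$. The positive part is missing in SSK; it is needed for $EM_1=0$ unless $F(z)=1$. The next result corrects their Theorem 7, which asserts a $\chi_1^2$ limit for the plug-in statistic.

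\begin{theorem}\label{thm:sstel}
As $n\to\infty$,
\[
\ell(M)\dto\chi_1^2\qquad\text{and}\qquad
\ell(\widehat M)\dto\frac{4z^2\sigma_{g_2}^2}{EM_1^2}\,\chi_1^2 .
\]
\end{theorem}

\subsection{JEL based inference for the SST index}

Centring the pseudo-values of $\widehat S_h$ at a candidate value $s$ gives $V_k(\psi_3)-s=V_k(\psi_3-s)$. The JEL statistic is $J_2(s)=\ell(V(\psi_3-s))$.

\begin{theorem}[SSK, Theorem 8]\label{thm:sstjel}
Suppose that $\sigma_{g_2}^2>0$. Then $J_2(S_h)\dto\chi_1^2$ as $n\to\infty$.
\end{theorem}

The corresponding confidence set is $\{s:J_2(s)\le\chi^2_{1,1-\alpha}\}$.

\section{Illustration}

Let $F$ be uniform on $[0,1]$ and $0<z\le1$, so that $S=2z/3$. Write $W=1-X_1/z$, which is uniform on $[0,1]$ given $X_1\le z$. Direct integration gives
\[
K_1=z^2\big(2W^2-\tfrac23\big)I(X_1\le z),\qquad
2g(X_1)=z^2\big\{\big(W^2+\tfrac13\big)I(X_1\le z)-\tfrac{2z}3\big\}.
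\]
Therefore $EK_1^2=16z^5/45$ and $4\sigma_g^2=(24-20z)z^5/45$, and
\[
\ell(\widehat K)\dto\frac{6-5z}{4}\,\chi_1^2 .
\]
At $z=1/5$ the hypotheses of Theorem 4 of SSK hold and the factor is $5/4$. The nominal $95\%$ plug-in EL interval then has limiting coverage of about $92\%$. The JEL interval has limiting coverage $95\%$ by Theorem \ref{thm:senjel}.

For the SST index take $z=1$, where the positive part plays no role. Then $M_1=2W^2-2/3$ and $g_2(X_1)=(1+W^2)/2$, so $\ell(\widehat M)\dto\frac14\chi_1^2$. In this case both variances in \eqref{eq:sennormal} and \eqref{eq:sstnormal} equal $4/45$. The expressions printed in Theorems 3 and 6 of SSK give $24/45$ and $34/45$, and should be replaced by \eqref{eq:sennormal} and \eqref{eq:sstnormal}.

\section{Conclusion}

The Wilks theorem for the JEL statistics of the Sen and SST indices follows from two facts. The log likelihood ratio lies between two explicit bounds, both close to a squared self-normalized sum. The vector of pseudo-values lies within distance $O_p(1)$ of a vector of independent variables.

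The brevity does not come from special features of these indices. The proof applies to every square-integrable, non-degenerate kernel of degree two. It also sharpens the corresponding deterministic estimate. For scalar values, and in the notation of Lemma \ref{lem:bound}, inequality (5.8) of Peng and Schick (2013) bounds the error by $2\delta T/(1-\delta)^3$ when $\delta<1/5$. Lemma \ref{lem:bound} gives $\delta T/(1-\delta)$ for all $\delta<1$.

\section{Appendix}

\begin{lemma}\label{lem:bound}
For $v\in\mathbb R^n\setminus\{0\}$ put
\[
b=\frac{\sum v_k}{\sum v_k^2},\qquad T=\frac{(\sum v_k)^2}{\sum v_k^2},\qquad \delta=\max_k|bv_k|.
\]
If $\delta<1$, then $|\ell(v)-T|\le\delta T/(1-\delta)$.
\end{lemma}

\begin{proof}
Let $a_k=bv_k$, so that $\sum a_k=\sum a_k^2=T$ and $\sum(1-a_k)v_k=0$. For $|x|\le\delta$,
\[
2x-2\log(1+x)=\int_0^x\frac{2t}{1+t}\,dt\le\frac{x^2}{1-\delta}.
\]
Summing over $x=a_k$, or over $x=-a_k$, gives
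\begin{equation}\label{eq:log}
2\sum\log(1\pm a_k)\ge\pm2T-\frac{T}{1-\delta}.
\end{equation}
The numbers $1-a_k$ are positive with sum $n-T$, so $p_k=(1-a_k)/(n-T)$ is admissible. By \eqref{eq:log} and $n\log(1-T/n)\le-T$,
\[
\ell(v)\le-2\sum\log(1-a_k)+2n\log(1-T/n)\le\frac{T}{1-\delta}=T+\frac{\delta T}{1-\delta}.
\]
For any admissible $p$, the positive numbers $np_k(1+a_k)$ have arithmetic mean one, so their product is at most one. By \eqref{eq:log} again,
\[
\ell(v)\ge2\sum\log(1+a_k)\ge2T-\frac{T}{1-\delta}=T-\frac{\delta T}{1-\delta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:limit}
Let $Y_1,Y_2,\ldots$ be independent and identically distributed with $0<EY_1^2<\infty$. For each $n$ let $v_k=Y_k+\rho_k$, $k\le n$, where the random variables $\rho_k$ may depend on $n$. If $\sum\rho_k^2=O_p(1)$ and $n^{-1/2}\sum v_k\dto N(0,\sigma^2)$, then $\ell(v)\dto(\sigma^2/EY_1^2)\chi_1^2$.
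\end{lemma}

\begin{proof}
The Euclidean norms of $v$ and $(Y_1,\ldots,Y_n)$ differ by $O_p(1)$, so the law of large numbers gives $n^{-1}\sum v_k^2\pto EY_1^2$. Hence $T\dto(\sigma^2/EY_1^2)\chi_1^2$ and $b=O_p(n^{-1/2})$. For each $\varepsilon>0$,
\[
P\big(\max_{k\le n}|Y_k|>\varepsilon\sqrt n\big)\le\varepsilon^{-2}E\big\{Y_1^2I(|Y_1|>\varepsilon\sqrt n)\big\}\to0.
\]
Thus $\max|v_k|\le\max|Y_k|+O_p(1)=o_p(\sqrt n)$, and $\delta\pto0$. Lemma \ref{lem:bound} gives $\ell(v)-T\pto0$.
\end{proof}

\noindent\textbf{Proof of Theorems \ref{thm:senjel} and \ref{thm:sstjel}.}
Let $h$ be $\psi$ or $\psi_3-S_h$; we use only that $h$ is symmetric and square integrable with mean zero. Put
\[
h_1(x)=Eh(x,X),\qquad Y_k=2h_1(X_k),\qquad r_{ij}=h(X_i,X_j)-h_1(X_i)-h_1(X_j).
\]
Then $EY_1=0$, and $EY_1^2$ is $4\sigma_g^2$ or $4\sigma_{g_2}^2$. Since $E(r_{ij}\mid X_i)=E(r_{ij}\mid X_j)=0$, the $r_{ij}$ with $i<j$ are pairwise orthogonal. Let $\kappa<\infty$ be their common second moment. By definition,
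\begin{equation}\label{eq:hoeffding}
nU_n(h)=\sum_kY_k+\frac{2}{n-1}\sum_{i<j}r_{ij}.
\end{equation}
The last term has second moment $2n\kappa/(n-1)\le3\kappa$. The average of the $U_{n-1,k}(h)$ over $k$ weights all pairs equally, so it equals $U_n(h)$, and therefore $\sum V_k(h)=nU_n(h)$. The central limit theorem now gives
\begin{equation}\label{eq:clt}
n^{-1/2}\sum_kV_k(h)=\sqrt n\,U_n(h)\dto N(0,EY_1^2).
\end{equation}
Subtract from \eqref{eq:hoeffding} the same identity for the sample without $X_k$. This gives $V_k(h)=Y_k+\rho_k$, where
\[
\rho_k=\frac{2}{n-1}\sum_{j\ne k}r_{jk}-\frac{2}{(n-1)(n-2)}\sum_{\substack{i<j\\ i,j\ne k}}r_{ij}.
\]
By orthogonality,
\[
E\sum_k\rho_k^2=\frac{4n\kappa}{n-1}+\frac{2n\kappa}{(n-1)(n-2)}\le9\kappa .
\]
Since $EY_1^2>0$ by hypothesis, Lemma \ref{lem:limit} applies with $\sigma^2=EY_1^2$ and yields $\ell(V(h))\dto\chi_1^2$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:senel}.}
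The $K_k$ are independent, identically distributed and bounded, with mean zero. Lemma \ref{lem:limit} with $Y_k=K_k$ and $\rho_k=0$ gives the first limit.

For the second, let $B_k$ be the number of $j$ with $X_k<X_j\le z$. Given $X_k$, it is binomial with parameters $n-1$ and $\pi_k=\{F(z)-F(X_k)\}_+$. Hence
\[
E\{(B_k/n-\pi_k)^2\mid X_k\}=\frac{(n-1)\pi_k(1-\pi_k)+\pi_k^2}{n^2}\le\frac1n.
\]
So $\rho_k=\widehat K_k-K_k=2(z-X_k)_+(B_k/n-\pi_k)$ satisfies $E\sum\rho_k^2\le4z^2$. Also $\sum(z-X_k)_+B_k=n(n-1)U_n(\psi_1)$, which gives
\[
\sum_k\widehat K_k=nU_n(\psi)-2U_n(\psi_1).
\]
The last term is bounded. By \eqref{eq:clt}, whose derivation did not require a positive variance, $n^{-1/2}\sum\widehat K_k\dto N(0,4\sigma_g^2)$. Lemma \ref{lem:limit} with $Y_k=K_k$ completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:sstel}.}
The $M_k$ are independent, identically distributed and bounded, with mean zero. Since $F(X_1)$ is uniform, $M_1$ falls in every neighbourhood of $-zS_h<0$ with positive probability, so $EM_1^2>0$. Lemma \ref{lem:limit} gives the first limit.

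Now let $B_k$ count the $j$ with $X_j>X_k$, and let $\pi_k=1-F(X_k)$. The binomial calculation above gives $E\sum(\widehat M_k-M_k)^2\le4z^2$. Almost surely there are no ties, so $\sum(z-X_k)_+B_k=z\binom n2\widehat S_h$ and
\[
\sum_k\widehat M_k=nz(\widehat S_h-S_h)-z\widehat S_h .
\]
By \eqref{eq:sstnormal}, $n^{-1/2}\sum\widehat M_k\dto N(0,4z^2\sigma_{g_2}^2)$. Apply Lemma \ref{lem:limit} with $Y_k=M_k$. \qed

\end{document}
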